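\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\newtheorem{question}{Question}

\newcommand{\HS}{\mathcal{HS}}
\newcommand{\HSh}{\mathcal{HS}_{\textit{horn}}}
\newcommand{\HSc}{\mathcal{HS}_{\textit{core}}}
\newcommand{\HShb}{\mathcal{HS}^{\Box}_{\textit{horn}}}
\newcommand{\HShd}{\mathcal{HS}^{\Diamond}_{\textit{horn}}}
\newcommand{\HScb}{\mathcal{HS}^{\Box}_{\textit{core}}}
\newcommand{\HScd}{\mathcal{HS}^{\Diamond}_{\textit{core}}}
\newcommand{\rR}{\mathsf{R}}\newcommand{\rRb}{\bar{\mathsf{R}}}
\newcommand{\rA}{\mathsf{A}}\newcommand{\rAb}{\bar{\mathsf{A}}}
\newcommand{\rB}{\mathsf{B}}\newcommand{\rBb}{\bar{\mathsf{B}}}
\newcommand{\rE}{\mathsf{E}}\newcommand{\rEb}{\bar{\mathsf{E}}}
\newcommand{\rD}{\mathsf{D}}
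\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\half}[1]{\lfloor #1/2\rfloor}
\newcommand{\T}{\mathfrak{T}}\newcommand{\M}{\mathfrak{M}}
\newcommand{\Zf}{\mathfrak{Z}}\newcommand{\CC}{\mathcal{C}}
\newcommand{\Acc}{\mathit{Acc}}\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\cell}{\mathsf{cell}}\newcommand{\init}{\mathsf{init}}
\newcommand{\fwd}{\mathsf{fwd}}\newcommand{\bwd}{\mathsf{bwd}}

\title{Horn Fragments of the Halpern-Shoham Logic without Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the undecidability and tractability theorems of Bresolin, Kurucz, Mu\~noz-Velasco, Ryzhikov, Sciavicco and Zakharyaschev for Horn fragments of the Halpern-Shoham logic, with punctual intervals allowed. Over any class of linear orders of unbounded size, satisfiability is undecidable for Horn formulas with diamonds, and for core formulas with boxes and diamonds, whether the interval relations are reflexive or irreflexive. The reflexive core case had been left open. Horn formulas with boxes are undecidable over any such class of discrete orders under the irreflexive semantics. They are \textsc{P}-complete over any non-empty class under the reflexive semantics, and over any non-empty class of dense orders under the irreflexive one. Our undecidability proofs encode no grid, only a recurrence $w_{n+1}=f(w_n,w_{\half{n}})$ over a finite alphabet.
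\end{abstract}

\section{Introduction}

The subject of this article is the border between tractable and undecidable Horn fragments of $\HS$, the modal logic of time intervals due to \citet{HS91}. This logic has a diamond $\ang{\rR}$ and a box $[\rR]$ for each of the twelve relations $\rR$ that can hold between two distinct intervals \citep{Allen83}. The \emph{literals} $\lambda$ and the formulas $\varphi$ of its \emph{Horn fragment} $\HSh$ are
\begin{align*}
\lambda\ &::=\ \top\mid\bot\mid p\mid\ang{\rR}\lambda\mid[\rR]\lambda,\\
\varphi\ &::=\ \lambda\mid[\mathsf U](\lambda_1\land\dots\land\lambda_k\to\lambda)\mid\varphi_1\land\varphi_2,
\end{align*}
where $p$ is a propositional variable and $[\mathsf U]$ means `at all intervals'. A formula is thus a conjunction of \emph{initial conditions} $\lambda$ and \emph{clauses} $[\mathsf U](\dots)$. Banning diamonds gives $\HShb$, and banning boxes gives $\HShd$. The \emph{core} fragments $\HSc$, $\HScb$ and $\HScd$ further restrict clauses to $[\mathsf U](\lambda_1\to\lambda_2)$ and $[\mathsf U](\lambda_1\land\lambda_2\to\bot)$.

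\citet{BMS14} proved $\HSh$ undecidable under the irreflexive semantics, and \citet{AKRZ15} proved $\HShb$ tractable over $\mathbb Z$ under the reflexive one. The general classification is due to \citet{BKM17}; see \citet{Wal18} for later work on $\HScb$. Its main results are one tractability theorem and three undecidability theorems. For the latter, an enumeration of an octant of the $\omega\times\omega$-grid is encoded in three different ways. The reflexive semantics additionally needs a chessboard and a simulation of negation. Each construction is then modified for finite orders, and has to be mirrored for orders with only descending infinite chains.

\paragraph{Our contribution.}
We prove all four theorems, starting from Turing machines and propositional Horn logic; see Table~\ref{tab}. The proofs are shorter for the following reasons.
\begin{itemize}
\item \emph{A recurrence replaces the grid.} The sequences $w_{n+1}=f(w_n,w_{\half n})$ can simulate Turing machines, so it is enough to link position $n$ to position $\half n$.
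\item \emph{The links need not be unique or exact.} We bound their endpoints by inequalities, which come from forbidding certain intervals to include others. Such prohibitions mean the same under all semantics. One formula then serves for $\HShd$ and, after one clause scheme is rewritten, for $\HSc$.
\item \emph{Only terminating computations are modelled.} Finite orders, ascending chains and descending chains are therefore covered by a single argument.
\item \emph{Tractability needs no canonical model.} Any given model can be collapsed directly to one of bounded size.
\end{itemize}
In particular, $\HSc$ is undecidable under the reflexive semantics over every class of orders of unbounded size. This answers the decidability part of Question~1 of \citet{BKM17} for $\HSc$; we know of no earlier answer. We do not reprove their \textsc{PSpace} lower bound for $\HScb$. As in their definitions, punctual intervals are allowed; we do not treat the variant without them, which they mention in a remark.

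\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Fragment & Semantics & Class of orders & Satisfiability & Here & Bresolin et al.\\
\hline\hline
$\HShb$ & reflexive & non-empty & \textsc{P}-complete & Thm.~\ref{t:p} & Thm.~3.5\\
$\HShb$ & irreflexive & non-empty, dense & \textsc{P}-complete & Thm.~\ref{t:p} & Thm.~3.5\\
$\HShd$ & arbitrary & unbounded & undecidable & Thm.~\ref{t:dia} & Thm.~4.3\\
$\HSc$ & arbitrary & unbounded & undecidable & Thm.~\ref{t:core} & Thm.~4.4 (irrefl.)\\
$\HShb$ & irreflexive & unbounded, discrete & undecidable & Thm.~\ref{t:box} & Thm.~4.5\\
\hline
\end{tabular}
\caption{The results proved here and their counterparts in \citet{BKM17}.}\label{tab}
\end{table}

\section{Semantics and notation}

Let $\T=(T,\le)$ be a non-empty linear order. It is \emph{dense} if there is a point strictly between any two distinct points. It is \emph{discrete} if all points but the greatest have immediate successors and all but the least have immediate predecessors. A class $\CC$ of linear orders is \emph{unbounded} if, for each $k$, some member has at least $k$ points. Examples are the class of finite orders and any class with an infinite member.

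An \emph{interval} is a pair $\ang{x,y}$ with $x\le y$; it is \emph{punctual} if $x=y$. It \emph{contains} the points $z$ with $x\le z\le y$, and \emph{includes} the intervals $\ang{x',y'}$ with $x\le x'\le y'\le y$. Under the \emph{irreflexive semantics}, $\ang{x_1,y_1}\,\rR\,\ang{x_2,y_2}$ has the following meaning:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\rA: & y_1=x_2<y_2 & \rAb: & x_2<y_2=x_1\\
\rB: & x_1=x_2,\ y_2<y_1 & \rBb: & x_1=x_2,\ y_1<y_2\\
\rE: & x_1<x_2,\ y_1=y_2 & \rEb: & x_2<x_1,\ y_1=y_2\\
\rD: & x_1<x_2,\ y_2<y_1 & \bar{\mathsf D}: & x_2<x_1,\ y_1<y_2\\
\mathsf L: & y_1<x_2 & \bar{\mathsf L}: & y_2<x_1\\
\mathsf O: & x_1<x_2<y_1<y_2 & \bar{\mathsf O}: & x_2<x_1<y_2<y_1.
\end{array}
\]
The \emph{reflexive semantics} reads $\le$ for $<$ throughout. A statement holds under \emph{arbitrary semantics} if it holds whichever reading is chosen for each relation separately.

A \emph{model} $\M$ based on $\T$ assigns a set of intervals to each variable, and $\ang\rR$ and $[\rR]$ quantify over $\rR$-successors in the usual way. A formula is \emph{$\CC$-satisfiable} if it holds at some interval of a model based on a member of $\CC$.

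From now on we omit the prefix $[\mathsf U]$ of clauses. A conjunction on the right of $\to$ stands for one clause per conjunct. We write $\psi\to\ang\rR(\lambda_1\land\lambda_2)$ for $\psi\to\ang\rR p$ together with $p\to\lambda_1\land\lambda_2$, where $p$ is fresh. When building models, we make $p$ true exactly where $\lambda_1\land\lambda_2$ is.

\section{Tractability of $\HShb$}

We use the zones of \citet{BKM17}, refined to take account of the ends of the order. In this section, either the semantics is reflexive, or it is irreflexive and $\T$ is dense.

Fix an interval $I_0$. Let $K$ consist of its endpoints and of the least and greatest points of $\T$, where these exist. Two points are in the same \emph{section} if they compare in the same way with every point of $K$. Two intervals are in the same \emph{zone} if their left endpoints share a section, their right endpoints share a section and, in the irreflexive case only, both or neither are punctual. There are at most 7 sections and so at most 35 zones, one of which is $\{I_0\}$.

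\begin{lemma}\label{l:zone}
Let $\rR$ be an interval relation or the converse of one. If $I\,\rR\,J$ and $I'$ is in the zone of $I$, then $I'\,\rR\,J'$ for some $J'$ in the zone of $J$.
\end{lemma}

\begin{proof}
In the irreflexive case, the map that fixes $K$ and sends the endpoints of $I$ to those of $I'$ is a finite partial isomorphism of $\T$. It extends to any further point, since $\T$ is dense and any ends it has are in $K$. Extend it to the endpoints of $J$ and let $J'$ be the image of $J$.

In the reflexive case, $I\,\rR\,J$ says that the four endpoints, listed in a certain order, form a chain $z_1\le z_2\le z_3\le z_4$. At most one link, joining an endpoint of $I$ to one of $J$, is required to be an equality. Move the endpoints of $I$ to those of $I'$. Leave an endpoint of $J$ in place if its section has no endpoint of $I$. Otherwise, move it to the new position of the endpoint of $I$ in that section that is nearest in the list, preferring the one to which it must be equal. All points stay in their sections and all links are preserved.
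\end{proof}

Let $\Zf$ be the Kripke frame of zones, with $\zeta\,\rR\,\zeta'$ iff $I\,\rR\,J$ for some $I\in\zeta$ and $J\in\zeta'$.

\begin{lemma}\label{l:quot}
An $\HShb$-formula $\varphi$ is satisfiable at $I_0$ over $\T$ iff it is satisfiable at $\{I_0\}$ in $\Zf$.
\end{lemma}

\begin{proof}
Given $\M$ based on $\T$, define $\M^\forall$ on $\Zf$ by making a variable true at $\zeta$ iff it is true throughout $\zeta$ in $\M$. For every diamond-free literal $\lambda$,
\begin{equation}\label{e:all}
\M^\forall,\zeta\models\lambda\quad\text{iff}\quad\M,I\models\lambda\text{ for all }I\in\zeta.
\end{equation}
This follows by induction on $\lambda$. Indeed, by Lemma~\ref{l:zone} for the converse of $\rR$, the $\rR$-successors of members of $\zeta$ are exactly the members of the $\rR$-successors of $\zeta$. If the premises of a clause true in $\M$ hold throughout $\zeta$, then so does its conclusion. Hence $\M,I_0\models\varphi$ implies $\M^\forall,\{I_0\}\models\varphi$.

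Conversely, each model on $\Zf$ is $\M^\forall$ for an $\M$ in which the variables are constant on zones. By Lemma~\ref{l:zone}, all literals are then constant on zones, so \eqref{e:all} transfers $\varphi$ back to $\M$.
\end{proof}

\begin{theorem}\label{t:p}
Let $\CC$ be a non-empty class of linear orders. Then $\CC$-satisfiability of $\HShb$-formulas is \textsc{P}-complete under the reflexive semantics. If all members of $\CC$ are dense, it is also \textsc{P}-complete under the irreflexive semantics.
\end{theorem}

\begin{proof}
Up to isomorphism, $\CC$ yields a fixed finite list of pairs $(\Zf,\{I_0\})$. By Lemma~\ref{l:quot}, it suffices to test $\varphi$ on each. Take an atom $\lambda^\zeta$ for each zone $\zeta$ and each literal $\lambda$ occurring in $\varphi$, including subliterals. Assert the initial conditions at $\{I_0\}$. For every $\zeta$, assert the clauses of $\varphi$ at $\zeta$, as well as $\top^\zeta$, $\neg\bot^\zeta$ and $([\rR]\lambda)^\zeta\leftrightarrow\bigwedge_{\zeta\rR\zeta'}\lambda^{\zeta'}$. This is a propositional Horn problem of polynomial size. Such problems are \textsc{P}-complete \citep{DEGV01}, and they are themselves the modality-free instances of our problem.
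\end{proof}

\section{Lower bounds}

\subsection{Methodology}

A \emph{recurrence} consists of a finite alphabet $\Gamma$, a letter $s\in\Gamma$, a function $f\colon\Gamma^2\to\Gamma$ and disjoint sets $\Acc,\Rej\subseteq\Gamma$. It generates the sequence
\[
w_0=s,\qquad w_{n+1}=f(w_n,w_{\half n}).
\]
Suppose there is a least $N$ with $w_N\in\Acc\cup\Rej$. The recurrence \emph{accepts} (at $N$) if $w_N\in\Acc$, and \emph{rejects} (at $N$) if $w_N\in\Rej$. For each fragment, we compute from a recurrence a formula with two properties:
\begin{itemize}
\item[(r)] if the recurrence rejects, the formula is not $\CC$-satisfiable;
\item[(a)] if it accepts, the formula is satisfiable over every sufficiently large member of $\CC$.
\end{itemize}
For unbounded $\CC$, undecidability then follows from Lemma~\ref{l:rec} below.

Several ingredients are known. Treating finite and infinite models together by recursive inseparability goes back to \citet{Tra53}. Computing with a queue is the idea behind Post's tag systems \citep{Min61}, and successor with doubling is a classical source of undecidability in monadic arithmetic \citep{Rob58,ER66}. Non-nested pointers and periodic colourings both occur in \citet{BKM17}, who build on \citet{HS91} and \citet{RZ01}, among others. We also adapt two of their devices with boxes, and say so where we use them.

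\subsection{Turing machines}

We consider deterministic Turing machines started on a blank right-infinite tape, with tape alphabet $\Sigma$, blank $\sqcup$, states $Q$ and initial state $q_0$. The head never leaves the tape. On entering its accepting or its rejecting state, both different from $q_0$, a machine keeps its configuration for ever. No terminating algorithm answers `yes' on all machines that accept and `no' on all that reject. Otherwise, by the recursion theorem, some machine could compute the answer about itself and do the opposite.

\begin{lemma}\label{l:rec}
No terminating algorithm answers `yes' on all accepting recurrences and `no' on all rejecting ones.
\end{lemma}

\begin{proof}
We turn a Turing machine into a recurrence with the same outcome. Write the first $t+2$ tape cells at time $t$ as a word $C_t$ over $\Sigma\cup(Q\times\Sigma)$. Let $\tau(x,y,z)$ be the next content of a cell that holds $y$ between $x$ and $z$, with $\#$ standing for a missing neighbour. Put also $\tau(x,\#,z)={\sqcup}\#$.

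Consider a finite automaton with a queue, which at every step removes one letter and appends two. The queue initially holds a single dummy letter $\circ$. From a special start state, the automaton appends ${\sqcup}\#$ and enters the state $(\#,(q_0,\sqcup))$. In a state $(x,y)$, it acts as follows:
\begin{itemize}
\item on removing $\circ$, it appends ${\circ}{\circ}$ and keeps its state;
\item on removing $z\ne\circ$, it appends $\tau(x,y,z)$, padded with $\circ$ to length two, and enters $(y,z)$.
\end{itemize}
Ignore the dummies, and suppose that the state is $(\#,c)$ and the queue is $C\#$, where $cC=C_t$. This holds for $t=0$ after the first step. Removing $C\#$ appends the first $t+2$ letters of $C_{t+1}$. Removing the first of these appends ${\sqcup}\#$ and restores the supposition for $t+1$. So the letters entering the queue, apart from $\circ$ and $\#$, are exactly those occurring in $C_1,C_2,\dots$.

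Let $v_0,v_1,\dots$ be all the letters, dummies included, in the order in which they enter the queue. Step $k\ge0$ is made in some state $r_k$, removes $v_k$ and appends $v_{2k+1}v_{2k+2}$. Put
\[
w_n=(v_n,\ r_{\half n},\ n\bmod 2).
\]
For $k=\half n$, the transition table gives $w_{n+1}$ from $r_k$ and $n\bmod2$, which are recorded in $w_n$, and from $v_k$, which is recorded in $w_k$. This defines $f$. Let $\Acc$ and $\Rej$ consist of the triples whose first component is a cell with the accepting or the rejecting state, respectively.
\end{proof}

\subsection{Undecidability}

\begin{theorem}[$\HShd$, arbitrary semantics]\label{t:dia}
If $\CC$ is an unbounded class of linear orders, then $\CC$-satisfiability of $\HShd$-formulas is undecidable.
\end{theorem}

\begin{proof}
For literals $\lambda$ and $\lambda'$, let $\lambda\not\supseteq\lambda'$ denote the four core clauses
\[
\lambda\land\lambda'\to\bot,\qquad\lambda\land\ang\rR\lambda'\to\bot\quad\text{for }\rR\in\{\rB,\rD,\rE\}.
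\]
Under arbitrary semantics, they say precisely that no $\lambda$-interval includes a $\lambda'$-interval. Taking the included interval to be punctual, we see that $\lambda\not\supseteq\ang\rA p$ prevents a $\lambda$-interval from containing the left endpoint of a non-punctual $p$-interval. Likewise, $\lambda\not\supseteq\ang\rAb p$ excludes the right endpoint.

Given a recurrence, we write $w_0w_0w_1w_1w_2w_2\dots$ on adjacent intervals called \emph{cells}. Cell $n$ sends a \emph{forward pointer} into cell $2n+1$, and leaves there a \emph{tag} with its letter $w_{\half n}$. As cell $2n+1$ holds $w_n$, it can then produce $w_{n+1}$. A \emph{backward pointer} from cell $2n+1$ keeps the forward pointer from going too far; see Fig.~\ref{fig}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=0.5,yscale=0.45,>=latex]\footnotesize
\draw (0,0)--(24,0);
\foreach \x in {0,4,...,24} \draw[dotted] (\x,-0.3)--(\x,6.5);
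\foreach \k in {0,...,5} \node[below] at (4*\k+2,0) {$I_{\k}$};
\foreach \k in {0,1,2}{
 \draw[->] (4*\k,2*\k+1) node[left]{$F_{\k}$} -- (8*\k+5,2*\k+1);
 \draw[line width=2.5pt] (8*\k+5,2*\k+1)--(8*\k+7,2*\k+1);
 \draw[<-] (4*\k+1,2*\k+2) -- (8*\k+8,2*\k+2) node[right]{$G_{\k}$};
}
\end{tikzpicture}
\caption{Cells $I_k$, forward pointers $F_k$ with their tags (thick), and backward pointers $G_k$.}\label{fig}
\end{figure}

Below, $a,b$ range over $\Gamma$, $i$ over $\{0,1,2,3\}$ and $j$ over $\{0,1\}$, and $i+1$ is taken modulo 4. The variable $a_i$ marks a cell with letter $a$ whose number is $i$ modulo 4, and $\hat a$ marks a tag with letter $a$. Let $\Phi$ have the initial conditions $\init$ and $s_0$, and the clauses
\begin{align}
& a_i\to\cell_i,\qquad a_i\to\bot\ \text{ for }a\in\Rej,\label{e:cell}\\
& a_i\to\ang\rA a_{i+1}\ \text{ for even }i,\label{e:copy}\\
& a_i\land\ang\rD\hat b\to\ang\rA f(a,b)_{i+1}\ \text{ for odd $i$ and }a\notin\Acc,\label{e:step}\\
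& a_i\to\ang\rBb(\fwd_{i\bmod2}\land\ang\rA\hat a),\qquad\cell_{2j+1}\to\ang\rEb\bwd_j,\label{e:ptr}\\
& p\not\supseteq q\ \text{ for $p\ne q$ both in }\{\cell_0,\dots,\cell_3\}\text{ or both in }\{\fwd_0,\fwd_1,\bwd_0,\bwd_1\},\label{e:nest}\\
& \cell_i\not\supseteq\ang\rAb\fwd_j\ \text{ for }i\ne2j+1,\qquad\cell_i\not\supseteq\ang\rA\bwd_j\ \text{ for }i\bmod2\ne j,\label{e:avoid}\\
& \bwd_0\not\supseteq\init,\qquad\hat a\not\supseteq\ang\rAb\cell_i.\label{e:tag}
\end{align}

\begin{claim}\label{c:rej}
If the recurrence rejects, then $\Phi$ has no model.
\end{claim}

\begin{proof}
Suppose that it rejects at $N$ and that $\Phi$ holds at $I_0$. By induction on $n\le N$, we find intervals $I_k=\ang{u_k,u_{k+1}}$, for $k\le2n+1$, such that $I_k$ satisfies $(w_{\half k})_{k\bmod4}$. For $n=N$ this contradicts \eqref{e:cell}. The case $n=0$ is given by \eqref{e:copy}.

Suppose we have $I_0,\dots,I_{2n+1}$ with $n<N$. None of them is punctual, for it would be included in a neighbour, contrary to \eqref{e:nest}. For each $k\le n$, \eqref{e:ptr} provides
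\begin{itemize}
\item a $\fwd_{k\bmod2}$-interval $F_k=\ang{u_k,y_k}$ that includes $I_k$ and satisfies $\ang\rA\hat b$ for $b=w_{\half k}$;
\item a $\bwd_{k\bmod2}$-interval $G_k=\ang{x_k,u_{2k+2}}$ that includes $I_{2k+1}$.
\end{itemize}
These are not punctual either. We show by induction on $k\le n$ that
\[
x_k>u_k\qquad\text{and}\qquad y_k>u_{2k+1}.
\]
By \eqref{e:tag}, $G_0$ does not include $I_0$, so $x_0>u_0$. Also $y_0\ge u_1$, and $I_0$ does not contain $y_0$ by \eqref{e:avoid}, so $y_0>u_1$. Now let $k>0$. By \eqref{e:nest}, $G_k$ does not include $G_{k-1}$, and $F_{k-1}$ does not include $F_k$. Hence $x_k>x_{k-1}>u_{k-1}$ and $y_k>y_{k-1}>u_{2k-1}$. By \eqref{e:avoid}, $I_{k-1}$ does not contain $x_k$, and neither $I_{2k-1}$ nor $I_{2k}$ contains $y_k$. Both inequalities follow.

Since $u_n<x_n$ and $F_n$ does not include $G_n$, we get $y_n<u_{2n+2}$. Take a $\hat b$-interval $\ang{y_n,z}$ with $b=w_{\half n}$. By \eqref{e:tag}, it does not contain $u_{2n+2}$, and so
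\[
u_{2n+1}<y_n\le z<u_{2n+2}.
\]
Thus $I_{2n+1}$ satisfies $\ang\rD\hat b$. Now \eqref{e:step} and \eqref{e:copy} give $I_{2n+2}$ and $I_{2n+3}$ with the letter $f(w_n,b)=w_{n+1}$.
\end{proof}

\begin{claim}\label{c:acc}
If the recurrence accepts at $N$, then $\Phi$ is satisfiable over every linear order with at least $16N+16$ points.
\end{claim}

\begin{proof}
Choose that many points, not necessarily consecutive, and call them $0<1<\dots<16N+15$. Make $\init$ true at $\ang{0,4}$. For each $k\le2N+1$, with $a=w_{\half k}$, make
\begin{center}
\begin{tabular}{ll}
$a_{k\bmod4}$ and $\cell_{k\bmod4}$ & true at $I_k=\ang{4k,4k+4}$,\\
$\fwd_{k\bmod2}$ & true at $F_k=\ang{4k,8k+5}$,\\
$\hat a$ & true at the tag $\ang{8k+5,8k+7}$,\\
$\bwd_{k\bmod2}$ & true at $G_k=\ang{4k+1,8k+8}$, provided $k\le N$.
\end{tabular}
\end{center}
These variables are false elsewhere. The initial conditions hold at $I_0$, and \eqref{e:cell}, \eqref{e:copy} and \eqref{e:ptr} are immediate. For \eqref{e:step}, a cell $I_{2k+1}$ with letter $w_k\notin\Acc$ has $k<N$. It includes just one tag, with letter $w_{\half k}$, and the next cell has letter $w_{k+1}$. Both endpoints strictly increase along $I_0,I_1,\dots$ and along $F_0,G_0,F_1,G_1,\dots$, which gives \eqref{e:nest}. No cell other than $I_{2k+1}$ contains $8k+5$, and none other than $I_k$ contains $4k+1$, which gives \eqref{e:avoid}. Finally, no $G_k$ contains $0$ and no tag contains a multiple of 4, which gives \eqref{e:tag}.
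\end{proof}

The two claims are properties (r) and (a), so the theorem follows from Lemma~\ref{l:rec}.
\end{proof}

\begin{theorem}[$\HSc$, arbitrary semantics]\label{t:core}
If $\CC$ is an unbounded class of linear orders, then $\CC$-satisfiability of $\HSc$-formulas is undecidable.
\end{theorem}

\begin{proof}
All clauses of $\Phi$ except \eqref{e:step} are core. We remove \eqref{e:step} by a variant of the binary implication trick of \citet{BKM17}. Replace each of its instances by
\begin{equation}\label{e:core}
a_i\to[\rE]\mu,\qquad\ang\rD\hat b\to\mu,\qquad[\rAb]\mu\to[\rAb]\ang\rA f(a,b)_{i+1},
\end{equation}
with a fresh variable $\mu$ for each instance.

For (r), suppose that a non-punctual $\ang{u,y}$ satisfies $a_i\land\ang\rD\hat b$. Then every $\ang{x,y}$ satisfies $\mu$: by the first clause if $x>u$, and by the second if $x\le u$. The third clause, applied at $\ang{y,y}$, gives $\ang\rA f(a,b)_{i+1}$ at $\ang{u,y}$. So \eqref{e:step} holds at all non-punctual intervals, which is all that Claim~\ref{c:rej} uses.

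For (a), take the model of Claim~\ref{c:acc}. Make $\mu$ true at $\ang{x,y}$ iff this interval satisfies $\ang\rD\hat b$ or there is an $a_i$-cell $\ang{u,y}$ with $u\le x$. The first two clauses of \eqref{e:core} hold. For the third, let $[\rAb]\mu$ hold at $\ang{y,z}$. If this interval has no $\rAb$-successor, the conclusion is vacuous. Otherwise, choose an $\rAb$-successor $\ang{x,y}$ as follows. If some $\hat b$-tag ends at or before $y$, let $x$ be the middle point $8k+6$ of the last such tag. If none does, take a successor with $x\le0$.

The chosen interval satisfies $\mu$ but includes no $\hat b$-tag. Hence there is an $a_i$-cell $\ang{u,y}$ with $u\le x$. As $i$ is odd, $u\ge4$, so $x$ is the middle point of a $\hat b$-tag. That tag then lies strictly inside the cell. By \eqref{e:step}, the cell satisfies $\ang\rA f(a,b)_{i+1}$, and therefore so does every interval ending at $y$.
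\end{proof}

\begin{theorem}[$\HShb$, discrete orders, irreflexive semantics]\label{t:box}
If $\CC$ is an unbounded class of discrete linear orders, then $\CC$-satisfiability of $\HShb$-formulas under the irreflexive semantics is undecidable.
\end{theorem}

\begin{proof}
Here the interval $\ang{\half n,n}$ can be moved one point at a time, using one half of the nw-next trick of \citet{BKM17}. Let $\rR$ be $\rBb$ or $\rE$, and let $\rRb$ be its converse. An \emph{$\rR$-line} is the set of intervals with a given left endpoint if $\rR=\rBb$, and with a given right endpoint if $\rR=\rE$. Each line is discretely and linearly ordered by $\rR$. For a conjunction $\psi$ of variables and a variable $q$, let $\psi\Rightarrow_\rR q$ denote the clauses
\[
\psi\land[\rR]\bot\to\bot,\qquad\psi\to\mu\land[\rRb]\mu\land[\rR]\mu',\qquad\mu'\land[\rRb]\mu\to q,
\]
with fresh $\mu$ and $\mu'$. They imply that
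\begin{equation}\label{e:next}
\text{every $\psi$-interval has an immediate $\rR$-successor, and $q$ holds there.}
\end{equation}
Indeed, the first clause provides the successor, and the second makes $\mu'\land[\rRb]\mu$ true at it. Conversely, suppose that \eqref{e:next} holds and $\psi$ is true at most once on each $\rR$-line. On each line with a $\psi$-interval, make $\mu$ true up to and including it, and $\mu'$ true after it; make both false elsewhere. Then $\mu'\land[\rRb]\mu$ holds only at immediate successors of $\psi$-intervals, so the clauses are satisfied.

Given a recurrence, take variables $a_0,a_1,a_2,\hat a$ for each $a\in\Gamma$. Let $\Psi$ have the initial conditions $[\rB]\bot$, $s_0$ and $\hat s$ and, for $a,b\in\Gamma$ and $i\in\{0,1\}$, the clauses
\begin{align}
& a_i\to[\rA]\hat a,\qquad a_i\to\bot\ \text{ for }a\in\Rej,\label{e:b1}\\
& a_i\land\hat b\Rightarrow_{\rBb}f(a,b)_{i+1}\ \text{ for }a\notin\Acc,\label{e:b2}\\
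& a_2\Rightarrow_{\rE}a_0.\label{e:b3}
\end{align}

For (r), suppose that the recurrence rejects at $N$ and that $\Psi$ holds at some interval. By $[\rB]\bot$, this interval is punctual. Call its point $0$, and the points that follow it $1,2,\dots$, as far as they exist. We show by induction on $n\le N$ that $J_n=\ang{\half n,n}$ exists and satisfies $(w_n)_{n\bmod2}$. For $n=N$ this contradicts \eqref{e:b1}. The case $n=0$ is an initial condition.

Let $n<N$, $k=\half n$ and $b=w_k$. Then $J_n$ satisfies $\hat b$: by an initial condition if $n=0$, and by \eqref{e:b1} at $J_k$ otherwise. By \eqref{e:b2}, $\ang{k,n+1}$ exists. If $n$ is even, this interval is $J_{n+1}$ and satisfies $(w_{n+1})_1$. If $n$ is odd, it satisfies $(w_{n+1})_2$, and \eqref{e:b3} gives $(w_{n+1})_0$ at $\ang{k+1,n+1}=J_{n+1}$.

For (a), suppose that the recurrence accepts at $N$. A discrete order with more than $N$ points has consecutive points $0,\dots,N$. For $i\le2$, make $a_i$ true exactly at the intervals $\ang{k,2k+i}$ with $k\ge0$, $2k+i\le N$ and $w_{2k+i}=a$. Make $\hat a$ true exactly at the intervals whose left endpoint is some $n\in\{0,\dots,N\}$ with $w_n=a$. Then the initial conditions hold at $\ang{0,0}$, and \eqref{e:b1} holds. The recurrence and $w_N\in\Acc$ give \eqref{e:next} for each instance of \eqref{e:b2}, and it is immediate for \eqref{e:b3}. Each $a_i$ is true at most once on any line, so the auxiliary variables can be evaluated as above.
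\end{proof}

\section{Conclusions and open problems}

The three undecidability theorems have a common source: each fragment can pass a letter from position $\half n$ to position $n$. Diamonds do this with two interleaved families of pointers, under arbitrary semantics. Boxes do it step by step, over discrete orders under the irreflexive semantics. Under the reflexive semantics, or over dense orders under the irreflexive one, models of Horn formulas with boxes collapse to boundedly many zones.

The formula in the proof of Theorem~\ref{t:core} uses both kinds of operators: diamonds to create cells and pointers, and boxes for the single conjunction in \eqref{e:step}. So our proofs leave two questions of \citet{BKM17} unanswered.

\begin{question}
Is there an unbounded class of linear orders over which $\HScd$ is decidable, under either semantics?
\end{question}

\begin{question}
Is there an unbounded class of discrete orders over which $\HScb$ is decidable under the irreflexive semantics?
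\end{question}

\end{document}
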